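\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Jcl}{\mathcal{J}}
\newcommand{\Jac}{\hat{\mathcal{J}}}

\begin{document}

\title{AC4MPC Revisited: A Short Proof of the\\ Closed-Loop Performance Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Actor-critic reinforcement learning can supply a model predictive
controller with an initial guess and a terminal cost. For the resulting
algorithm, AC4MPC, Reiter et al.\ bounded the closed-loop cost by that
of the actor plus an error term. The system is deterministic, the stage
and terminal costs are non-negative, the Bellman error of the critic is
at most~$\delta$, and the optimizer need only do as well as its initial
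guesses. We prove this bound, with one misprinted index corrected, by a
single monotonicity argument. Join the executed steps and the current
prediction into one trajectory, and subtract~$\delta$ from its stage
costs. No operation of the algorithm increases the resulting cost, and
the theorem compares its last value with its first. Stopping the
argument half an iteration earlier gives a slightly smaller bound, which
is attained in an example.
\end{abstract}

\begin{IEEEkeywords}
suboptimal model predictive control, actor-critic methods, rollout
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{M}{odel} predictive control (MPC) plans a finite number of
inputs, applies the first, and plans again. For a nonlinear system, the
outcome depends on the initial guess given to the optimizer and on the
terminal cost that stands in for the remaining future. Actor-critic
reinforcement learning offers a candidate for each: a policy, called the
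\emph{actor}, and an estimate of its cost, called the \emph{critic}.

The algorithm AC4MPC of Reiter et al.~\cite{Reiter2024} uses both. Its
main guarantee~\cite[Thm.~2]{Reiter2024} concerns deterministic systems
with non-negative stage and terminal costs and a critic with uniformly
bounded Bellman error. It limits the amount by which the closed-loop
cost can exceed that of the actor, even if no optimization problem is
solved to optimality.

The proof in~\cite{Reiter2024} follows the MPC objective along a moving
window. At each step, the window loses a stage at one end, gains a stage
at the other, and has its discounting reset. We keep the start of the
window at time zero instead. Then nothing is lost or rescaled, and
shifting a plan merely appends one step of the actor. If the bound on
the Bellman error is subtracted from the stage cost, the two hypotheses
of the theorem say directly that neither optimizing nor shifting
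increases the cost.

\subsection{Related Work}
The authors in~\cite{Scokaert1999} showed that, under suitable
conditions, improving on a shifted plan can replace optimality in the
stability analysis of MPC. The proof in~\cite{Reiter2024} belongs to
this tradition. It establishes a cost-decrease lemma, sums discounted
copies of it along the closed loop, and compares the initial objective
with an actor roll-out. The authors in~\cite{Msaad2026a,Msaad2026b} take
the same three steps for a related scheme, policy-guided MPC (Lemma~2
and Theorem~1 of each paper).

Both ingredients of our proof have precedents. Keeping one trajectory
whose cost never increases is the idea of fortified
rollout~\cite{Bertsekas1997}. The closest argument for a receding horizon
that we know is~\cite[Thm.~1]{Bergman2019}, where the authors show that
the cost of the executed and planned motion together is non-increasing.
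In those works, the trajectory reaches the goal and its cost is exact.
In AC4MPC, it keeps growing and ends in an inexact critic, so its cost
can rise. We restore monotonicity by subtracting a constant from the
stage cost, a device familiar from economic MPC. Indeed, without
discounting, Assumption~\ref{as:critic} below has the form of the
terminal condition in~\cite{Amrit2011}, with~$\delta$ in place of the
steady-state cost.

\subsection{Contribution}
Under the hypotheses above, this paper provides:
\begin{itemize}
\item a proof of~\cite[Thm.~2]{Reiter2024} that needs no auxiliary lemma
and covers all horizons, roll-out lengths, and discount factors
in~$(0,1]$,
\item the removal of one error term from the bound, and an example in
which the reduced bound holds with equality.
\end{itemize}
One index in the printed statement of that theorem has to be corrected
when the roll-out length is positive. We give the correction and show
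that it is necessary.

\subsection{Outline}
Sect.~\ref{sec:prelim} fixes the notation. Sect.~\ref{sec:main} recalls
the algorithm and proves the bound and its corollaries.
Sect.~\ref{sec:examples} contains the examples, and
Sect.~\ref{sec:discussion} compares the proof with the earlier one.

\section{Preliminaries}
\label{sec:prelim}
We work in the setting of~\cite{Reiter2024}, with
dynamics~$F:\mathbb{S}\times\mathbb{U}\to\mathbb{S}$, stage
cost~$c:\mathbb{S}\times\mathbb{U}\to\R_{\geq0}$, and discount
factor~$\gamma\in(0,1]$. A \emph{trajectory} of length~$n$ consists of
states~$x_0,\dots,x_n$ and inputs~$v_0,\dots,v_{n-1}$
with~$x_{k+1}=F(x_k,v_k)$. Empty sums are zero.

\subsection{Actor and Critic}
The actor is a map~$\hat\pi:\mathbb{S}\to\mathbb{U}$, and the critic is a
map~$\hat J:\mathbb{S}\to\R$. A learned Q-function is covered by
taking~$\hat J(x)=\hat Q(x,\hat\pi(x))$. An \emph{actor step} at a
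state~$x$ applies the input~$\hat\pi(x)$. The Bellman error is
\begin{equation*}
e(x):=c(x,\hat\pi(x))+\gamma\hat J\big(F(x,\hat\pi(x))\big)-\hat J(x).
\end{equation*}
We write~$\hat s_j$ and~$\hat u_j$ for the states and inputs generated
by the actor alone from~$\hat s_0=s$.

\subsection{Model Predictive Control}
Fix a horizon~$N\geq1$ and a roll-out length~$R\geq0$, and
put~$H:=N+R$. The \emph{prediction} of a plan~$\mathbf{u}\in\mathbb{U}^N$
is the trajectory of length~$H$ that starts at the current state~$x_0$,
applies~$\mathbf{u}$, and then takes~$R$ actor steps. Its cost is the
MPC objective
\begin{equation}\label{eq:objective}
V_N(x_0,\mathbf{u}):=\sum_{k=0}^{H-1}\gamma^kc(x_k,v_k)
+\gamma^H\hat J(x_H).
\end{equation}
The terms from time~$N$ on depend only on~$x_N$, and their sum is
written~$\gamma^NV_f(x_N)$. As in~\cite[Sect.~II-B]{Reiter2024}, the
terminal cost~$V_f$ is non-negative throughout, so that~$V_N\geq0$. This
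holds, for example, if~$\hat J\geq0$.

\section{Closed-Loop Performance of AC4MPC}
\label{sec:main}

\subsection{Algorithm Description}
Start at~$s_0=s$ with the
guess~$\tilde{\mathbf{u}}_0:=(\hat u_0,\dots,\hat u_{N-1})$.
Iteration~$j=0,1,\dots$ consists of two operations.
\begin{enumerate}
\item \emph{Optimize.} Replace~$\tilde{\mathbf{u}}_j$ by any
plan~$\mathbf{u}_j$ with
\begin{equation}\label{eq:accept}
V_N(s_j,\mathbf{u}_j)\leq V_N(s_j,\tilde{\mathbf{u}}_j).
\end{equation}
\item \emph{Apply and shift.} Apply the first input~$u_j$
of~$\mathbf{u}_j$, so that~$s_{j+1}=F(s_j,u_j)$. The next
guess~$\tilde{\mathbf{u}}_{j+1}$ consists of the other~$N-1$ inputs
of~$\mathbf{u}_j$, followed by the actor's input at the state they lead
to.
\end{enumerate}
In~\cite{Reiter2024}, each plan must be no worse than both the current
guess and a fresh actor roll-out. The second requirement
gives~\eqref{eq:accept} for~$j=0$, whichever guess is actually used at
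that time, and the first gives it for~$j\geq1$. Hence every closed loop
of AC4MPC is covered.

\subsection{Monotonicity and Performance}
The costs to be compared are
\begin{equation*}
\Jcl_T(s):=\sum_{j=0}^{T-1}\gamma^jc(s_j,u_j),\quad
\Jac_T(s):=\sum_{j=0}^{T-1}\gamma^jc(\hat s_j,\hat u_j).
\end{equation*}
The authors in~\cite{Reiter2024} assume that~$\hat J$ is continuous
and~$|e|\leq\delta$. Only the following part is needed.

\begin{assumption}[One-sided Bellman error]\label{as:critic}
There is a~$\delta\geq0$ with~$e(x)\leq\delta$ for all~$x\in\mathbb{S}$.
\end{assumption}

\begin{theorem}[Performance]\label{thm:main}
Let~$c\geq0$ and~$V_f\geq0$, and let Assumption~\ref{as:critic} hold.
Then, for all~$s\in\mathbb{S}$ and~$T\geq0$,
\begin{equation}\label{eq:bound}
\Jcl_T(s)\leq\Jac_H(s)+\gamma^H\hat J(\hat s_H)
+\gamma^H\delta\sum_{j=0}^{T-1}\gamma^j.
\end{equation}
\end{theorem}

\begin{proof}
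Give a trajectory of any length~$n$ the cost
\begin{equation*}
W:=\sum_{k=0}^{n-1}\gamma^k\big(c(x_k,v_k)-\delta\big)
+\gamma^n\hat J(x_n),
\end{equation*}
and follow the trajectory from~$s$ that consists of the executed steps
and the current prediction.

Optimizing keeps its length and its first~$j$ steps, so
by~\eqref{eq:accept} it does not increase~$W$. Applying and shifting
only appends one step: the inputs~$u_0,\dots,u_{j-1},\mathbf{u}_j$ are
now followed by~$R+1$ actor steps instead of~$R$. This changes~$W$
by~$\gamma^n(e(x_n)-\delta)\leq0$, where~$x_n$ is the old end state.

Thus~$W$ after~$T$ iterations is at most its initial value:
\begin{multline*}
\Jcl_T(s)+\gamma^TV_N(s_T,\tilde{\mathbf{u}}_T)
-\delta\sum_{k=0}^{H+T-1}\gamma^k\\
\leq\Jac_H(s)+\gamma^H\hat J(\hat s_H)-\delta\sum_{k=0}^{H-1}\gamma^k.
\end{multline*}
Since~$V_N\geq0$, this gives~\eqref{eq:bound}.
\end{proof}

For~$T\geq N+R$, subtracting~$\Jac_T(s)$ puts~\eqref{eq:bound} in the
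form of~\cite[Thm.~2]{Reiter2024}:
\begin{multline}\label{eq:source}
\Jcl_T(s)-\Jac_T(s)\leq\gamma^{N+R}\hat J(\hat s_{N+R})\\
+\gamma^{N+R}\delta\sum_{j=0}^{T-1}\gamma^j
-\sum_{j=N+R}^{T-1}\gamma^jc(\hat s_j,\hat u_j).
\end{multline}
The June 2024 version of~\cite{Reiter2024} prints~$\hat s_N$ in place
of~$\hat s_{N+R}$. The term comes from evaluating~\eqref{eq:objective}
on the actor roll-out, which ends at~$\hat s_{N+R}$. The two readings
agree for~$R=0$, and Sect.~\ref{sec:index} shows that the printed one
can fail for every~$R\geq1$. As in~\cite{Reiter2024}, the signs of~$c$
and~$V_f$ enter the proof only through~$V_N\geq0$.

The last shift in the proof has no effect on~$\Jcl_T(s)$, and omitting
it saves one error term.

\begin{corollary}[Reduced bound]\label{cor:sharp}
Under the hypotheses of Theorem~\ref{thm:main}, for
all~$s\in\mathbb{S}$ and~$T\geq1$,
\begin{equation}\label{eq:sharp}
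\Jcl_T(s)\leq\Jac_H(s)+\gamma^H\hat J(\hat s_H)
+\gamma^H\delta\sum_{j=0}^{T-2}\gamma^j.
\end{equation}
\end{corollary}

\begin{proof}
Stop after optimizing in iteration~$T-1$. The trajectory then has
length~$H+T-1$. As~$V_N(s_{T-1},\mathbf{u}_{T-1})\geq c(s_{T-1},u_{T-1})$,
we have~$W\geq\Jcl_T(s)-\delta\sum_{k=0}^{H+T-2}\gamma^k$. Compare this
with the initial value of~$W$.
\end{proof}

The transient and long-term estimates
of~\cite[Cors.~3 and~4]{Reiter2024} follow as they do there. We state
them with an explicit upper bound~$d$ on the critic, which exists
if~$\mathbb{S}$ is bounded and~$\hat J$ is continuous on its closure.

\begin{corollary}[Transient and long-term performance]
In addition to the hypotheses of Theorem~\ref{thm:main}, let~$\gamma<1$
and~$\hat J\leq d$ on~$\mathbb{S}$. Then, for all~$s\in\mathbb{S}$
and~$T\geq H$,
\begin{equation*}
\Jcl_T(s)-\Jac_T(s)\leq\gamma^H\Big(d+\frac{\delta}{1-\gamma}\Big).
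\end{equation*}
If also~$e\geq-\delta$ on~$\mathbb{S}$, then
\begin{equation*}
\limsup_{T\to\infty}\big(\Jcl_T(s)-\Jac_T(s)\big)
\leq\frac{2\gamma^H\delta}{1-\gamma}.
\end{equation*}
\end{corollary}

\begin{proof}
The first estimate follows from~\eqref{eq:bound}
and~$\Jac_H(s)\leq\Jac_T(s)$. For the second, the definition of~$e$
gives
\begin{multline*}
\Jac_H(s)+\gamma^H\hat J(\hat s_H)\\
=\Jac_T(s)+\gamma^T\hat J(\hat s_T)-\sum_{k=H}^{T-1}\gamma^ke(\hat s_k).
\end{multline*}
The right-hand side is at
most~$\Jac_T(s)+\gamma^Td+\gamma^H\delta/(1-\gamma)$. Insert this
in~\eqref{eq:bound} and let~$T\to\infty$.
\end{proof}

\section{Illustrative Examples}
\label{sec:examples}
The examples concern the form of the bound and play no part in its
proof. They have finite state sets and~$|e|\leq\delta$, so they also
satisfy the assumption on the critic made in~\cite{Reiter2024}.

\subsection{Equality in the Reduced Bound}
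Fix~$N$, $R$, $\gamma$, $\delta$, and~$T\geq1$, and
put~$b:=\delta\sum_{k=0}^{H-1}\gamma^k$.
Take~$\mathbb{S}=\{0,\dots,T\}$, $\mathbb{U}=\{0,1\}$,
$\hat\pi\equiv0$, and~$\hat J\equiv0$. State~$0$ is absorbing and free
of cost. At a state~$x\geq1$, input~$0$ costs~$\delta$ and leads
to~$\max\{x-1,1\}$, while input~$1$ costs~$b$ and leads to~$0$.
Thus~$0\leq e\leq\delta$.

At~$x\geq1$, the zero plan has objective~$b$. A plan whose first~$1$ is
preceded by~$i$ zeros has
objective~$\delta\sum_{k=0}^{H+i-1}\gamma^k\geq b$. It is therefore
globally optimal to choose~$(1,0,\dots,0)$ at~$x=1$ and the zero plan
elsewhere. From~$s=T$, this controller applies input~$0$ for~$T-1$ steps
and then input~$1$, so
\begin{equation*}
\Jcl_T(s)=\delta\sum_{k=0}^{H+T-2}\gamma^k
=b+\gamma^H\delta\sum_{j=0}^{T-2}\gamma^j.
\end{equation*}
Since~$\Jac_H(s)=b$, equality holds in~\eqref{eq:sharp}. Its error term
cannot be lowered in general, even with exact optimization.

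\subsection{The Index and the Sign of the Terminal Cost}
\label{sec:index}
Let~$R\geq1$ and~$\gamma<1$. Take~$\mathbb{S}=\{0,\dots,H+1\}$ with a
single input, which leads from~$x$ to~$\min\{x+1,H+1\}$. It costs~$1$
at~$x=H$ and~$0$ elsewhere. The critic with~$\hat J(x)=\gamma^{H-x}$
for~$x\leq H$ and~$\hat J(H+1)=0$ is exact, so we may take~$\delta=0$.
For~$s=0$ and~$T=H+1$, both sides of~\eqref{eq:source} are zero.
With~$\hat s_N$ in place of~$\hat s_{N+R}$, the right-hand side would
be~$\gamma^H(\gamma^R-1)<0$.

The sign condition on the terminal cost cannot simply be dropped. For a
single state with~$\gamma=1$, $c\equiv0$, $\hat J\equiv-1$,
and~$\delta=0$, the bound would read~$0\leq-1$.

\section{Conclusion and Discussion}
\label{sec:discussion}
The performance bound of AC4MPC expresses that one quantity, $W$, never
increases. Our proof rests on the same facts as the proof
in~\cite{Reiter2024}: the acceptance rule~\eqref{eq:accept}, the bound
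on the Bellman error, and~$V_N\geq0$. The simplification lies in the
work between these facts and the conclusion. There is no identity
relating objectives at different initial states, no reweighting and
summation of inequalities with error terms, and no separate comparison
with the actor, whose roll-out is the initial trajectory. The error term
is just the discounted amount of~$\delta$ subtracted on the appended
steps.

The cost-decrease inequality~\cite[Lem.~1]{Reiter2024} remains useful
for stability analysis. Along the closed loop, it can be recovered by
comparing~$W$ after the optimizations at times~$j$ and~$j+1$ and
dividing by~$\gamma^j$. Like the original result,
Theorem~\ref{thm:main} is nominal and requires~\eqref{eq:accept} for the
true objective. It applies to a real-time implementation whenever that
implementation enforces this inequality.

\end{document}
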